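# Fermionic diffusion under parity superselection: sharp convolution inequalities at integer exponents and a doubled entropy decay rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physical states of fermions are even, that is, they commute with the parity operator. We show that this restriction changes the sharp inequalities that govern fermionic noise. For any number of modes, Gaussian states maximize a family of trilinear forms among all even operators. This gives the sharp Young inequality for the fermionic beam splitter with two even inputs, when the output exponent and the conjugates of the input exponents are integers not smaller than 2. For the same exponents, the hypercontractive time of isotropic diffusion on even operators is exactly half the optimal time of Carlen and Lieb. Under this diffusion, the von Neumann entropy deficit of every even state decays at twice the unrestricted optimal rate, with a prefactor 2. Finally, through the quantum de Bruijn identity, we obtain an entropy power inequality for even states under diffusion that differs from the Gaussian law by one constant, $\frac32\ln2<1.04$ in place of 1.

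## I. Introduction

Entropy power inequalities state how much disorder must appear when a signal is combined with noise. Classically there are two routes to them. One starts from the de Bruijn identity, which relates the entropy rate under diffusion to the Fisher information [1]. The other starts from the sharp Young inequality for convolutions, which is a statement about Rényi entropies [2, 3]. For bosonic modes, the first route gave the quantum entropy power inequality [4]. A proof of its sharp form, conjectured in Ref. [5], has appeared recently [6].

Toscano, Bosyk, Zozor and Portesi extended the de Bruijn identity to quantum dynamical semigroups [7]. They wrote the entropy rate as $\Delta_t-\Psi_t$, a fluctuation term minus a dissipation term, and suggested that the case $\Psi_t=0$ could lead to entropy power inequalities in finite dimension. Such inequalities are known for the partial swap of two qudits [8] and for many qubits under depolarizing noise [9]. The direct finite-dimensional analog of their Gaussian setting, however, is a system of fermionic modes, which has its own Gaussian channels [10] and beam splitters [11].

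The standard estimate for fermionic diffusion is the hypercontractive inequality of Gross [12], whose optimal form is due to Carlen and Lieb [13]. It implies that the entropy deficit decays as $e^{-2t}$ in the units used below [14]. These constants are saturated by operators linear in the fields, which the parity superselection rule excludes. The deficit of an even Gaussian state decays as $e^{-4t}$. The difference is not a formality, since the same rule causes nonadditivity in fermionic communication [15].

This raises a question: do Gaussian states determine the sharp constants among all *even* states, for any number of modes? Induction on the modes does not answer it, because an even operator splits into pieces some of which are odd.

First, we answer it affirmatively for a family of trilinear forms (Theorem 1). We deduce the sharp Young inequality for the beam splitter and the exact norms of thermal relaxation, on even operators and for integer values of the output exponent and of the conjugate input exponents (Theorem 2).

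Afterwards, we turn to the von Neumann entropy of even states under isotropic diffusion. We prove the optimal decay rate $e^{-4t}$, with a prefactor 2 (Theorem 3), and a nonlinear lower bound on $\Delta_t$ whose constant is within 4% of the best possible one (Theorem 4). We do not prove the sharp two-input inequality for the von Neumann entropy, which would require output exponents tending to 1.

A halving of exponents caused by anticommutation has been seen in other forms. Examples are Yang's bounds on reduced density matrices [16], estimates for exterior products [17], and operator norms of Majorana polynomials of fixed degree [18]. We have not found the inequalities below in the literature. Their counterparts on the Boolean cube are studied in Ref. [19]. Taking a second variation at an unknown optimizer is an established method, used for instance in Refs. [6, 20]. Here it is averaged over all pairs of Majorana operators in a large system, where the exclusion principle makes the error term negligible.

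In Sec. II we recall the de Bruijn identity for fermionic diffusion and solve a classical problem on three bits. In Sec. III A we state the trilinear inequality, and in Secs. III B and III C we turn it into norm comparisons. In Sec. IV A we obtain the sharp Young inequality, and in Secs. IV B and IV C the results on the von Neumann entropy. Section V contains our conclusions. The proof of Theorem 1 is in Appendix A, and two scalar inequalities are proved in Appendix B.

## II. Rate of entropy for fermionic diffusion

### A. De Bruijn identity and beam splitter

A system of $n$ modes is described by Hermitian operators $\gamma_1,\dots,\gamma_{2n}$ on $\mathbb C^{2^n}$, with $\gamma_j\gamma_k+\gamma_k\gamma_j=2\delta_{jk}$. We write

$$
\tau=2^{-n}\operatorname{Tr},\qquad \langle f,g\rangle=\tau(f^\dagger g),\qquad \|f\|_p=(\tau|f|^p)^{1/p},\qquad p'=\frac p{p-1}.
$$

The ordered products $\gamma_A=\prod_{j\in A}\gamma_j$ form an orthonormal basis, so that every operator is $f=\sum_Af_A\gamma_A$. It is *even* if only sets of even size occur. The degree superoperator is defined by $\mathsf N\gamma_A=|A|\gamma_A$.

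For a state $\rho$ with Rényi entropy $S_\alpha[\rho]$, the entropy deficit is

$$
D_\alpha[\rho]=n\ln2-S_\alpha[\rho]=\alpha'\ln\|2^n\rho\|_\alpha .\tag{1}
$$

It is nondecreasing in $\alpha$. We write $D=D_1$ for the von Neumann case.

Isotropic diffusion, with an even Hamiltonian $H_t$, is the master equation

$$
\frac{d\rho_t}{dt}=-i[H_t,\rho_t]+\frac12\sum_{j=1}^{2n}(\gamma_j\rho_t\gamma_j-\rho_t).\tag{2}
$$

Its Lindblad operators are Hermitian, so $\Psi_t=0$. For faithful states the identity of Ref. [7] becomes

$$
\frac{dS[\rho_t]}{dt}=\Delta[\rho_t],\qquad \Delta[\rho]=\frac14\sum_j\operatorname{Tr}\big(\rho\,[\gamma_j,[\gamma_j,\ln\rho]]\big).\tag{3}
$$

On even operators the non-unitary part of (2) equals $-\mathsf N$. Hence, for $H_t=0$, the evolution is

$$
\Phi_\lambda=\lambda^{\mathsf N/2},\qquad \lambda=e^{-2t}.
$$

For $1<p\le q<\infty$, the theorem of Carlen and Lieb says that $\|\Phi_\lambda f\|_q\le\|f\|_p$ for all $f$ if and only if $\lambda\le(p-1)/(q-1)$.

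A beam splitter mixes two systems, with Majorana operators $\gamma_j$ and $\eta_j$, and retains the modes $\sqrt\lambda\,\gamma_j+\sqrt{1-\lambda}\,\eta_j$. For independent even inputs, its action on the densities $2^n\rho$ is the bilinear map

$$
\gamma_A\boxplus_\lambda\gamma_B=
\begin{cases}\lambda^{|A|/2}(1-\lambda)^{|B|/2}\,\gamma_A\gamma_B,&A\cap B=\emptyset,\\[2pt] 0,&\text{otherwise.}\end{cases}\tag{4}
$$

To see this, expand $\gamma_A\eta_B$ in retained and discarded Majorana operators. A shared index gives a factor $\gamma_j\eta_j$, which is the product of one retained and one discarded operator, and so the partial trace vanishes. We use the symbol $\boxplus_\lambda$ also for the corresponding states.

### B. Gaussian states and a problem on three bits

Let $Z_j=i\gamma_{2j-1}\gamma_{2j}$. The Gaussian density with polarization $m\in[0,1]$ is

$$
G_m=\prod_{j=1}^n(1+mZ_j).
$$

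It satisfies $G_{m_1}\boxplus_\lambda G_{m_2}=G_{\lambda m_1+(1-\lambda)m_2}$ and $\|G_m\|_p=\|1+mZ\|_p^n$, where $Z$ refers to one mode. For the state $2^{-n}G_m$,

$$
D=n\,d(m),\qquad \Delta=2n\,m\operatorname{artanh}m,\qquad d(m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}.\tag{5}
$$

The maps $f\mapsto f\boxplus_{e^{-2t}}G_m$ form the semigroup of thermal relaxation towards $G_m$. For $m=0$ it is the diffusion $\Phi_\lambda$, and for $m>0$ it includes dissipation.

Our constants come from a classical problem. Let $E=\{000,011,101,110\}$, and note that any two of these strings differ in exactly two positions. Given weights $a_s\ge0$ for $s\in E$, define

$$
K(a)=\max\sum_{s\in E}a_s\,x_1(s_1)\,x_2(s_2)\,x_3(s_3),\tag{6}
$$

where each $x_i$ is a nonnegative unit vector in $\mathbb R^2$. For a probability distribution $\mu$ on $E$, let $\mu_i$ be the marginal of the $i$th bit. We call it nondegenerate if both values have positive probability.

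**Lemma 1.** *Suppose that $\mu$ has nondegenerate marginals and that*

$$
a_s\sqrt{\mu_1(s_1)\mu_2(s_2)\mu_3(s_3)}=c\,\mu_s\qquad\text{for all }s\in E.\tag{7}
$$

*Then $K(a)=c$. If all $a_s>0$, then $\mu$ is also a subgradient of $\xi\mapsto\ln K(e^\xi)$ at $\xi=\ln a$.*

*Proof.* We first show that, for $\nu$ supported within the support of $\mu$, the Kullback–Leibler divergence satisfies

$$
2D_{KL}[\nu\|\mu]\ge\sum_iD_{KL}[\nu_i\|\mu_i].\tag{8}
$$

Replace $\nu$ by $\omega=\mu+\theta(\nu-\mu)$. Both sides and their first derivatives vanish at $\theta=0$. With $u=(\nu-\mu)/\omega$, the second derivatives are $2\operatorname{Var}_\omega u$ and $\sum_i\operatorname{Var}_\omega\mathbb E_\omega[u|s_i]$. Since two strings differ in two positions, Jensen's inequality gives

$$
2\operatorname{Var}_\omega u=\sum_i\ \sum_{s_i=0,\ s'_i=1}\omega_s\omega_{s'}(u_s-u_{s'})^2\ \ge\ \sum_i\operatorname{Var}_\omega\mathbb E_\omega[u|s_i].
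$$

This proves (8).

Now put $\varphi_i=x_i/\sqrt{\mu_i}$. By (7), the sum in (6) is $cW$ with $W=\sum_s\mu_s\prod_i\varphi_i(s_i)$. If $W>0$, apply (8) to $\nu_s=\mu_s\prod_i\varphi_i(s_i)/W$:

$$
\ln W=\sum_i\mathbb E_\nu\ln\varphi_i-D_{KL}[\nu\|\mu]\le-\frac12\sum_iD_{KL}[\nu_i\|x_i^2]\le0 .
$$

The choice $x_i=\sqrt{\mu_i}$ gives $W=1$, so $K(a)=c$. For other positive weights $\tilde a$, the same choice gives

$$
K(\tilde a)\ge c\sum_s\mu_s\frac{\tilde a_s}{a_s}\ge c\prod_s\Big(\frac{\tilde a_s}{a_s}\Big)^{\mu_s},
$$

which is the last assertion. ∎

## III. Gaussian optimality for products of even operators

### A. A trilinear inequality

The trace $\tau(\gamma_{A_1}\gamma_{A_2}\gamma_{A_3})$ vanishes unless every index belongs to none or to exactly two of the sets. In that case each index $j$ has a *type* $s\in E$, with $s_i=1$ when $j\in A_i$. Let $k_s$ be the number of indices of type $s$. We define a trilinear form by

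$$
T_a(\gamma_{A_1},\gamma_{A_2},\gamma_{A_3})=\tau(\gamma_{A_1}\gamma_{A_2}\gamma_{A_3})\prod_{s\in E}a_s^{k_s/2},\tag{9}
$$

with $0^0=1$. Listing the weights in the order $000,011,101,110$, two special cases are

$$
T_{(1,1,1,1)}=\tau(f_1f_2f_3),\qquad T_{(1,\,1-\lambda,\,\lambda,\,0)}=\tau\big((f_1\boxplus_\lambda f_2)f_3\big).\tag{10}
$$

Our first main result is the following.

**Theorem 1.** *For every $n\ge1$, all weights $a_s\ge0$ and all even operators $f_1,f_2,f_3$ on $n$ modes,*

$$
|T_a(f_1,f_2,f_3)|\le K(a)^n\,\|f_1\|_2\|f_2\|_2\|f_3\|_2 .\tag{11}
$$

*Equality holds for $f_i=\prod_j\big(x_i(0)+x_i(1)Z_j\big)$, where the $x_i$ attain the maximum in (6).*

The proof is in Appendix A. We take maximizers on a large number of modes and perturb them by inserting or removing a pair $\gamma_j\gamma_k$. After averaging over all pairs, the second variation depends to leading order only on the degrees of the maximizers. It then forces the frequencies of the four types to solve (7), apart from degenerate cases.

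### B. Matched weights

For $w>0$ define the weighted norm

$$
\|f\|_{(w)}^2=\sum_Aw^{|A|/2}|f_A|^2 .
$$

It is nondecreasing in $w$, and $\|\Phi_\lambda f\|_{(w)}=\|f\|_{(\lambda^2w)}$. On even operators, $\|\cdot\|_{(w)}$ and $\|\cdot\|_{(1/w)}$ are dual under the pairing $\tau(fg)$. If $w=\tilde m/m$, two Gaussians saturate this duality:

$$
\|G_m\|_{(w)}^2=\|G_{\tilde m}\|_{(1/w)}^2=\tau(G_mG_{\tilde m})=(1+m\tilde m)^n.\tag{12}
$$

Assume $a_{000}>0$. We have $T_a(G_{m_1},G_{m_2},G_{m_3})=R^n$, with $R=\sum_sa_s\prod_im_i^{s_i}$. As a function of $m_i$ alone, $R$ is proportional to $1+\tilde m_im_i$. This defines $\tilde m_i$ in terms of the other two polarizations.

**Corollary 1.** *If all $m_i$ and $\tilde m_i$ are positive and $w_i=\tilde m_i/m_i$, then the ratio*

$$
\frac{|T_a(f_1,f_2,f_3)|}{\|f_1\|_{(w_1)}\|f_2\|_{(w_2)}\|f_3\|_{(w_3)}}
$$

*is maximized, among nonzero even operators, by $f_i=G_{m_i}$.*

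*Proof.* Absorb the norms into the weights $\hat a_s=a_s\prod_iw_i^{-s_i/2}$. By Theorem 1 the maximum is $K(\hat a)^n$. The distribution $\mu_s=R^{-1}a_s\prod_im_i^{s_i}$ has marginals $\mu_i(1)=m_i\tilde m_i/(1+m_i\tilde m_i)$. It therefore satisfies (7) for $\hat a$, with $c=R\prod_i(1+m_i\tilde m_i)^{-1/2}$. Lemma 1 gives $K(\hat a)=c$, and by (12) the ratio at the Gaussians is $c^n$. ∎

### C. Norms of integer order

For $p>1$ and $0\le m<1$, define $m^{[p]}=\tanh\big((p-1)\operatorname{artanh}m\big)$. Then $G_m^{\,p-1}$ is proportional to $G_{m^{[p]}}$.

**Proposition 1.** *Let $0<m<1$. Among nonzero even operators, $f=G_m$ maximizes*

$$
\frac{\|f\|_q}{\|f\|_{(m^{[q]}/m)}}\quad\text{if }q\in\{2,3,\dots\},\qquad
\frac{\|f\|_{(m^{[p]}/m)}}{\|f\|_p}\quad\text{if }p'\in\{2,3,\dots\}.\tag{13}
$$

*Proof.* Write $m=\tanh\beta$ and

$$
w_k=\frac{\tanh((q-k)\beta)}{\tanh(k\beta)},\qquad 1\le k\le q-1,
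$$

so that $w_{q-k}=1/w_k$. For $1\le k\le q-2$, apply Corollary 1 to $\tau(f_1f_2f_3)$ with polarizations $\tanh(k\beta)$, $\tanh\beta$ and $\tanh((q-k-1)\beta)$. The matched weights are $w_k$, $w_1$ and $1/w_{k+1}$. By duality,

$$
\|gf\|_{(w_{k+1})}\le C_k\,\|g\|_{(w_k)}\|f\|_{(w_1)}
$$

for even $f$ and $g$, with a constant $C_k$ for which equality holds at $g=G_m^k$, $f=G_m$. Chaining these bounds, and using duality once more, we obtain

$$
|\tau(f^q)|\le C_1\cdots C_{q-2}\,\|f\|_{(w_1)}^q,
$$

with equality at $G_m$. This proves the first claim for $f\ge0$.

For general even $f$, write $f=\Phi_\lambda h$ with $\lambda=w_1^{-1/2}\le1$, so that $\|f\|_{(w_1)}=\|h\|_2$. Complete positivity gives $\Phi_\lambda h=(\Phi_\lambda|h^\dagger|)^{1/2}V(\Phi_\lambda|h|)^{1/2}$ for a contraction $V$. Hölder's inequality then yields the known estimate [21]

$$
\|\Phi_\lambda h\|_q^2\le\|\Phi_\lambda|h^\dagger|\|_q\,\|\Phi_\lambda|h|\|_q .\tag{14}
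$$

Both $|h|$ and $|h^\dagger|$ are even and have the same 2-norm as $h$. The first claim follows.

For the second claim, let $q=p'$, $\tilde m=m^{[p]}$ and $w=\tilde m/m$, so that $\tilde m^{[q]}=m$. The first claim gives $\|g\|_q\le C\|g\|_{(1/w)}$, with equality at $G_{\tilde m}$. By duality, $\|f\|_{(w)}\le C\|f\|_p$. Equality holds at $G_m$, because the pair $(G_m,G_{\tilde m})$ saturates both (12) and Hölder's inequality. ∎

Letting $m\to0$ at fixed $n$ gives, for the same exponents and all even $f$,

$$
\|f\|_q\le\|f\|_{(q-1)},\qquad \|f\|_{(p-1)}\le\|f\|_p .\tag{15}
$$

In particular, an even Majorana polynomial of degree at most $k$ satisfies $\|f\|_q\le(q-1)^{k/4}\|f\|_2$ for every integer $q\ge2$. The exponent obtained from Ref. [13] is $k/2$.

## IV. Entropy inequalities for beam splitters and Gaussian dynamical semigroups

### A. Sharp Young inequality

Our second main result concerns two independent inputs, each of which may be arbitrarily entangled across its modes.

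**Theorem 2.** *Let $n\ge1$, $0<\lambda<1$ and $q,p_1',p_2'\in\{2,3,\dots\}$.*

*(a) For all even $f$ and $g$,*

$$
\|f\boxplus_\lambda g\|_q\le Y^n\,\|f\|_{p_1}\|g\|_{p_2},\tag{16}
$$

*where*

$$
Y=\max_{m_1,m_2\in[0,1]}\frac{\|1+(\lambda m_1+(1-\lambda)m_2)Z\|_q}{\|1+m_1Z\|_{p_1}\|1+m_2Z\|_{p_2}} .
$$

*The constant is attained by Gaussian densities. Moreover, $Y=1$ if and only if*

$$
\frac{\lambda^2}{p_1-1}+\frac{(1-\lambda)^2}{p_2-1}\le\frac1{q-1}.\tag{17}
$$

*(b) For each fixed $m_2\in[0,1]$, the maximum of $\|f\boxplus_\lambda G_{m_2}\|_q/\|f\|_{p_1}$ over nonzero even $f$ is attained at some $G_{m_1}$. In the case of diffusion, $\|\Phi_\lambda f\|_q\le\|f\|_{p_1}$ holds for all even $f$ if and only if*

$$
\lambda^2=e^{-4t}\le\frac{p_1-1}{q-1}.\tag{18}
$$

*Proof.* (a) Assume (17). Apply Corollary 1 to the second form in (10), with

$$
m_1=\frac{\lambda\epsilon}{p_1-1},\qquad m_2=\frac{(1-\lambda)\epsilon}{p_2-1},\qquad m_3=\epsilon,
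$$

and let $\epsilon\to0$. The ratio at the Gaussians tends to 1. The three weights tend to $p_1-1$, $p_2-1$ and the left side of (17). By duality and monotonicity in the weight,

$$
\|f\boxplus_\lambda g\|_{(q-1)}\le\|f\|_{(p_1-1)}\|g\|_{(p_2-1)} .
$$

Together with (15), this gives (16) with $Y=1$.

If (17) fails, the expansion $\ln\|1+mZ\|_p=(p-1)m^2/2+O(m^4)$ shows that $Y>1$. Write $m=\lambda m_1+(1-\lambda)m_2$. By Hölder duality,

$$
Y=\max_{m_1,m_2,m_3\in[0,1]}\frac{1+mm_3}{\|1+m_1Z\|_{p_1}\|1+m_2Z\|_{p_2}\|1+m_3Z\|_{q'}} .
$$

At a maximizer $m_3>0$, since $Y>1$. The equality condition in Hölder's inequality, applied to each of the first two variables, gives

$$
m_1^{[p_1]}=\tilde m_1=\frac{\lambda m_3}{1+(1-\lambda)m_2m_3},\qquad
m_2^{[p_2]}=\tilde m_2=\frac{(1-\lambda)m_3}{1+\lambda m_1m_3}.
$$

Hence $m_1,m_2,m\in(0,1)$. The third variable gives $m_3=m^{[q]}$, while $\tilde m_3=m$.

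Set $w_i=\tilde m_i/m_i$ and $w=1/w_3=m^{[q]}/m$. The ratio to be bounded is the product

$$
\frac{\|f\boxplus_\lambda g\|_q}{\|f\boxplus_\lambda g\|_{(w)}}\cdot
\frac{\|f\boxplus_\lambda g\|_{(w)}}{\|f\|_{(w_1)}\|g\|_{(w_2)}}\cdot
\frac{\|f\|_{(w_1)}}{\|f\|_{p_1}}\cdot
\frac{\|g\|_{(w_2)}}{\|g\|_{p_2}} .\tag{19}
$$

The pair $(G_{m_1},G_{m_2})$ maximizes the second factor by Corollary 1 and (12). It maximizes the other three by Proposition 1. This proves (a).

(b) For $m_2>0$, maximize over $m_1$ and $m_3$ only. Now $m>0$ forces $m_3>0$, and the same conditions on $m_1$ and $m_3$ follow. With $g=G_{m_2}$ fixed, the first three factors of (19) are maximal at $f=G_{m_1}$. The case $m_2=0$ follows by continuity. Finally, (18) is sufficient by (15), and it is necessary by the expansion at small $m$. ∎

By (1), inequality (16) is a sharp Rényi entropy inequality. For even states $\rho$ and $\sigma$, and the exponents of Theorem 2,

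$$
\frac{D_q[\rho\boxplus_\lambda\sigma]}{q'}\le\frac{D_{p_1}[\rho]}{p_1'}+\frac{D_{p_2}[\sigma]}{p_2'}+n\ln Y .\tag{20}
$$

For example, at a balanced beam splitter,

$$
D_2[\rho\boxplus_{1/2}\sigma]\le\tfrac23\big(D_{3/2}[\rho]+D_{3/2}[\sigma]\big),
$$

and weakly polarized Gaussian inputs show that $\tfrac23$ cannot be lowered.

### B. Decay rate of the von Neumann entropy deficit

**Theorem 3.** *For every $n$, every even initial state and $H_t=0$, the solution of (2) satisfies*

$$
D[\rho_t]\le2e^{-4t}D[\rho_0].\tag{21}
$$

*The rate 4 cannot be increased, whatever the prefactor.*

*Proof.* Let $\lambda=e^{-2t}<1$ and $k=\lfloor\lambda^{-2}\rfloor+1$. Condition (18) holds for $q=2$ and $p_1'=k$. Therefore every even state $\sigma$, on any number of modes, satisfies

$$
D[\Phi_\lambda\sigma]\le D_2[\Phi_\lambda\sigma]\le\frac2kD_{p_1}[\sigma]\le2\lambda^2D_\infty[\sigma].
$$

Take $L$ independent copies of $\rho_0$. Let $\sigma$ be the normalized restriction of their joint state to the eigenvalues not exceeding $e^{-L(S[\rho_0]-\epsilon)}$. This state is even. By the law of large numbers, its trace distance from the joint state tends to zero, and $D_\infty[\sigma]\le L(D[\rho_0]+\epsilon)+o(1)$. Fannes' inequality [22] gives $D[\Phi_\lambda\sigma]=LD[\rho_t]+o(L)$. Dividing by $L$, and letting $L\to\infty$ and then $\epsilon\to0$, proves (21).

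For a Gaussian initial state, $D[\rho_t]=n\,d(e^{-2t}m)\sim nm^2e^{-4t}/2$. So the rate is optimal. ∎

### C. Lower bound on the fluctuation term

Let

$$
\kappa=\tfrac32\ln2=1.0397\ldots,\qquad \mathcal M[\rho]=d^{-1}\!\left(\frac{D[\rho]}{\kappa n}\right).
$$

With 1 in place of $\kappa$, the quantity $\mathcal M$ would be the polarization of the Gaussian state with the same entropy as $\rho$. It plays the role of an entropy power.

**Theorem 4.** *Every faithful even state on $n$ modes satisfies*

$$
\Delta[\rho]\ \ge\ 2n\,\mathcal M[\rho]\operatorname{artanh}\mathcal M[\rho]\ \ge\ \frac4\kappa D[\rho].\tag{22}
$$

*For every even initial state and every continuous even Hamiltonian $H_t$, which may contain interactions, the solution of (2) obeys*

$$
\mathcal M[\rho_t]\le e^{-2t/\kappa}\,\mathcal M[\rho_0],\qquad D[\rho_t]\le e^{-4t/\kappa}D[\rho_0].\tag{23}
$$

*These statements fail if $\kappa$ is replaced by a constant smaller than 1.*

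*Proof.* Put $f=(2^n\rho)^{1/2}$ and $x=\langle f,\mathsf Nf\rangle/2n$. Then

$$
1-2x=\frac1{2n}\sum_j\operatorname{Tr}\big(\gamma_j\sqrt\rho\,\gamma_j\sqrt\rho\big)>0 .\tag{24}
$$

If $x=0$ the state is maximally mixed, so we assume $0<x<1/2$.

The distribution $\mu=(1-\frac{3x}2,\frac x2,\frac x2,\frac x2)$ satisfies (7) with

$$
a=(1,\lambda^2,\lambda^2,\lambda^2),\qquad \lambda^2=\frac{1-x}{2-3x}<1,\qquad c=\frac{(1-x)^{3/2}}{1-3x/2}.
$$

Theorem 1, Lemma 1 and (14) give $\|\Phi_\lambda h\|_3\le c^{n/3}\|h\|_2$ for all even $h$.

We pass from this bound to an entropy bound by the standard interpolation argument (see, e.g., Ref. [23]). The operator-valued function $F(z)=\lambda^{z\mathsf N/2}f$ has $\|F\|_2=1$ on $\operatorname{Re}z=0$, and $\|F\|_3\le c^{n/3}$ on $\operatorname{Re}z=1$. The three-lines theorem for Schatten norms [24] gives

$$
\|F(\theta)\|_{q_\theta}\le c^{n\theta/3},\qquad \frac1{q_\theta}=\frac{1-\theta}2+\frac\theta3,\qquad 0\le\theta\le1 .
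$$

Differentiating at $\theta=0$ yields $D[\rho]/6+nx\ln\lambda\le(n/3)\ln c$. Equivalently,

$$
\frac{D[\rho]}n\le\psi(x):=3x\ln2+3(1-x)\ln(1-x)-(2-3x)\ln\Big(1-\frac{3x}2\Big).\tag{25}
$$

Let $m=2\sqrt{x(1-x)}$. In Appendix B we show that $\psi(x)\le\kappa\,d(m)$. Hence $\mathcal M[\rho]\le m$.

The next step is a nonlinear Stroock–Varopoulos estimate, of the kind used for bits and qubits in Ref. [25]. Let $r_k$ be the eigenvalues of $\rho$. Give the triple $(j,k,l)$ the probability $|\langle k|\gamma_j|l\rangle|^2(r_k+r_l)/4n$, and set $\beta=\frac12|\ln(r_k/r_l)|$. Equations (3) and (24) become

$$
\Delta[\rho]=2n\,\mathbb E[\beta\tanh\beta],\qquad \sqrt{1-m^2}=\mathbb E[\operatorname{sech}\beta].
$$

Since $\beta\tanh\beta$ is a convex function of $\operatorname{sech}\beta$ (Appendix B), we get $\Delta[\rho]\ge2nm\operatorname{artanh}m$. This proves the first inequality in (22). The second follows from $u\operatorname{artanh}u\ge2d(u)$, which holds term by term.

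For a faithful initial state, (3) and (22) give $\kappa\,d\mathcal M/dt\le-2\mathcal M$ as long as $\mathcal M>0$, because $d'=\operatorname{artanh}$. This is the first bound in (23). The second follows from $d(\theta u)\le\theta^2d(u)$ for $0\le\theta\le1$. Other initial states are covered by continuity.

Finally, by (5), weakly polarized Gaussian states violate all these bounds if $\kappa<1$. ∎

## V. Conclusions

We have shown that Gaussian states optimize the forms (9) among all even operators, for any number of fermionic modes. When the output exponent and the conjugate input exponents are integers not smaller than 2, this determines the sharp Young inequality for the beam splitter and the norms of thermal relaxation on even operators.

For even states under isotropic diffusion, the von Neumann entropy deficit decays at the optimal rate 4 with prefactor 2. It also decays at the rate $4/\kappa>3.84$ with prefactor 1, in the presence of any even Hamiltonian. Without the superselection rule the optimal rate is 2. The first bound in (23) is a finite-dimensional entropy power inequality derived from the de Bruijn identity with $\Psi_t=0$, as suggested in Ref. [7].

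We do not know whether Theorem 2 holds for all real exponents, nor whether $\kappa$ can be replaced by 1. An extension of Theorem 2 to exponents near 1 is the natural route to the sharp two-input inequality for the von Neumann entropy.

## Appendix A: Proof of Eq. (11)

By continuity we may assume $a_s=e^{\xi_s}>0$. Let $M_n(\xi)$ be the maximum of $|T_a|$ over even operators of unit 2-norm on $n$ modes. The product operators in Theorem 1 give $M_n\ge K^n$, so only the reverse bound is needed.

### 1. The limit of many modes

Even operators on disjoint sets of modes commute, and $T_a$ factorizes on their products. Thus $M_{n+n'}\ge M_nM_{n'}$. Bounding each coefficient $f_A$ by 1 gives $M_n\le(\sum_s\sqrt{a_s})^{2n}$. Consequently the limit

$$
P(\xi)=\lim_n\frac1n\ln M_n(\xi)=\sup_n\frac1n\ln M_n(\xi)
$$

exists, and

$$
\max_s\xi_s\le\ln K(e^\xi)\le P(\xi)\le2\ln\sum_se^{\xi_s/2}.\tag{A1}
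$$

It suffices to prove $P=\ln K$.

Each $k_s$ is an affine function of the three degrees. For instance,

$$
k_{011}=\frac{|A_2|+|A_3|-|A_1|}2,\qquad k_{000}=2n-\frac{|A_1|+|A_2|+|A_3|}2 .
$$

An imaginary shift of $\xi$ is therefore absorbed, up to a phase, by unitaries $e^{i\theta_i\mathsf N}$ acting on the three arguments. By Hadamard's three-lines theorem, $\ln M_n$ is convex, and so is $P$.

Fix a point $\xi$, with distinct coordinates, at which $P$ and $\ln K$ are both differentiable. Almost every point has these properties. Put $\mu=\nabla P(\xi)$. Convexity and (A1) show that $\mu\cdot\zeta-\max_s\zeta_s$ is bounded above on $\mathbb R^4$. Hence $\mu$ is a probability distribution on $E$.

For each $n$ choose even unit vectors $f_1,f_2,f_3$ with $T_a(f_1,f_2,f_3)=M_n$. Maximality gives

$$
T_a(h,f_2,f_3)=M_n\langle f_1,h\rangle\qquad\text{for even }h,\tag{A2}
$$

and likewise in the other two arguments.

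### 2. Concentration of the degrees

Replacing $\xi_s$ by $\xi^\theta_s=\xi_s+\theta s_i$ amounts to applying $e^{\theta\mathsf N/2}$ to the $i$th argument. By (A2),

$$
\langle f_i,e^{\theta\mathsf N}f_i\rangle\le\left(\frac{M_n(\xi^\theta)}{M_n(\xi)}\right)^2=\exp\big(2n[P(\xi^\theta)-P(\xi)]+o(n)\big).
$$

Here $P(\xi^\theta)-P(\xi)=\theta\mu_i(1)+o(\theta)$. Markov's inequality, with small $\theta$ of both signs, and the bound $0\le\mathsf N\le2n$ give

$$
\Big\|\Big(\frac{\mathsf N}{2n}-\mu_i(1)\Big)f_i\Big\|_2\longrightarrow0 .\tag{A3}
$$

Expand $T_a(f_1,f_2,f_3)$ in the basis $\gamma_A$. Let $T[Q]$ denote this sum with each term multiplied by a function $Q$ of $(A_1,A_2,A_3)$. We claim that

$$
T\!\left[\frac{k_s(k_s-1)}{2n(2n-1)}\right]=M_n\big(\mu_s^2+o(1)\big).\tag{A4}
$$

Indeed, the multiplier is a polynomial in the three variables $|A_i|/2n-\mu_i(1)$. Its coefficients are bounded, and its constant term tends to $\mu_s^2$. Each nonconstant monomial gives $T_a$ evaluated on even operators of norm at most 1, one of which tends to zero by (A3). Its contribution is therefore $o(M_n)$.

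### 3. Second variation

For even $h_i$ orthogonal to $f_i$, expand the inequality $|T_a|\le M_n\prod_i\|\cdot\|_2$ at $f_i+\epsilon h_i$ to second order. With

$$
B=T_a(h_1,h_2,f_3)+T_a(h_1,f_2,h_3)+T_a(f_1,h_2,h_3),
$$

we find $2\operatorname{Re}B\le M_n\sum_i\|h_i\|_2^2$. For general even $h_i$, put $c_i=\langle f_i,h_i\rangle$. By (A2), the components along the $f_i$ add $M_n\sum_{i<l}c_ic_l$ to $B$. Since $2\sum_{i<l}|c_ic_l|\le2\sum_i|c_i|^2$, we obtain

$$
2\operatorname{Re}B\le M_n\sum_i\big(\|h_i\|_2^2+|\langle f_i,h_i\rangle|^2\big).\tag{A5}
$$

Fix indices $j<k$ and let $Z=i\gamma_j\gamma_k$. An even operator can be written as

$$
f=f^{(0)}+Zf^{(1)}+(\text{terms containing exactly one of }\gamma_j,\gamma_k),
$$

where $f^{(0)}$ and $f^{(1)}$ are even and involve only the other generators. Define

$$
u_i(b)=\sqrt{\frac{\mu_i(1-b)}{\mu_i(b)}}
$$

if $\mu_i$ is nondegenerate, and $u_i=0$ otherwise. We use the perturbations

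$$
h_i=u_i(1)f_i^{(1)}+u_i(0)Zf_i^{(0)}
$$

and average the three kinds of terms in (A5) over all pairs $j<k$.

*Norms.* The two parts of $h_i$ are orthogonal. Their squared norms sum over pairs according to

$$
\sum_{j<k}\|f^{(1)}\|_2^2=\Big\langle f,\binom{\mathsf N}{2}f\Big\rangle,\qquad
\sum_{j<k}\|f^{(0)}\|_2^2=\Big\langle f,\binom{2n-\mathsf N}{2}f\Big\rangle .
$$

By (A3), the average of $\|h_i\|_2^2$ tends to $2\mu_i(0)\mu_i(1)$.

*Overlaps.* For $y$ not involving $\gamma_j$, set $\partial_j(\gamma_jy)=y$ and $\partial_jy=0$. The $\partial_j$ satisfy the canonical anticommutation relations, so $\|\sum_jz_j\partial_j^\dagger\|^2=\sum_j|z_j|^2$. Hence, for $\|f\|_2=1$,

$$
\sum_{j<k}|\langle f^{(0)},f^{(1)}\rangle|^2\le\sum_{j,k}|\langle\partial_j^\dagger f,\partial_kf\rangle|^2\le\sum_k\|\partial_kf\|_2^2\le2n .
$$

The average of $|\langle f_i,h_i\rangle|^2$ is thus $O(1/n)$. This is the step that uses the exclusion principle. For commuting variables the sum can be of order $n^2$.

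*Cross terms.* The operator $Z$ commutes with the other generators, and $Z^2=1$. So the terms of $T_a(f_1,f_2,f_3)$ in which $j$ and $k$ both have type $s$ add up to

$$
T[\mathbf 1_{j,k\text{ of type }s}]=a_s\,T'\big(f_1^{(s_1)},f_2^{(s_2)},f_3^{(s_3)}\big),
$$

where $T'$ is the form (9) on the other generators. Replacing two of the $f_i$ by the $h_i$ flips the two corresponding bits of $s$ and leaves the factor $T'$ unchanged. No other terms contribute. Therefore

$$
B=\sum_{s\ne s'}\frac{a_{s'}}{a_s}\prod_{i:\,s_i\ne s'_i}u_i(s_i)\ \ T[\mathbf 1_{j,k\text{ of type }s}],
$$

where the sum is over ordered pairs. By (A4), the average of $B/M_n$ tends to $\sum_{s\ne s'}X_{ss'}$, with

$$
X_{ss'}=\mu_s^2\,\frac{a_{s'}}{a_s}\prod_{i:\,s_i\ne s'_i}u_i(s_i).
$$

In the limit, (A5) becomes

$$
\sum_{\{s,s'\}}(X_{ss'}+X_{s's})\le\sum_i\mu_i(0)\mu_i(1)=2\sum_{\{s,s'\}}\mu_s\mu_{s'},\tag{A6}
$$

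with sums over unordered pairs of distinct strings.

We have $X_{ss'}X_{s's}=\mu_s^2\mu_{s'}^2$. This holds also when $s$ and $s'$ differ at a degenerate marginal, since then both sides vanish. So (A6) says that $\sum(\sqrt{X_{ss'}}-\sqrt{X_{s's}})^2\le0$, and

$$
X_{ss'}=X_{s's}\qquad\text{for all }s\ne s'.\tag{A7}
$$

### 4. Conclusion

Suppose first that all marginals are nondegenerate. Then (A7) says that $\mu_s\big/\big(a_s\sqrt{\prod_i\mu_i(s_i)}\big)$ does not depend on $s$. This is condition (7), and Lemma 1 gives $\nabla\ln K=\mu=\nabla P$.

Otherwise $\mu$ is supported on two strings $s,s'$. If both had positive probability, (A7) would reduce to $a_s=a_{s'}$, which we excluded. So $\mu$ is concentrated on one string $s$. By convexity, $P(\xi)\le P(\zeta)$ whenever $\zeta_s=\xi_s$. Sending the other coordinates of $\zeta$ to $-\infty$ in (A1) gives $P(\xi)\le\xi_s$. The nonnegative function $P-\ln K$ then vanishes at $\xi$, and so does its gradient.

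In both cases $\nabla(P-\ln K)=0$. This function is locally Lipschitz and has zero gradient almost everywhere, so it is constant. By (A1) it tends to zero when one coordinate dominates the others. Hence $P=\ln K$, and $M_n\le e^{nP}=K^n$. ∎

## Appendix B: Scalar inequalities used in Theorem 4

**The bound $\psi(x)\le\kappa\,d(m)$.** Both sides vanish at $x=0$. Put $y=\sqrt{x/(1-x)}\in(0,1)$. Their derivatives with respect to $x$ are, respectively,

$$
3\ln(2-y^2)\qquad\text{and}\qquad 3\ln2\,(1-y^2)\,\frac{\operatorname{artanh}y}y .
$$

We have

$$
\frac{\ln(2-y^2)}{1-y^2}=\int_0^1\frac{dv}{1+v-vy^2}=\sum_{k\ge0}b_ky^{2k},\qquad b_k=\int_0^{1/2}\frac{u^k}{1-u}\,du .
$$

It therefore suffices to show $b_k\le\ln2/(2k+1)$. Now $b_0=\ln2$ and $b_1=\ln2-\frac12\le\frac13\ln2$. For $k\ge2$,

$$
b_k\le\frac{2^{-k}}{k+1}\le\frac1{4(k+1)}\le\frac{\ln2}{2k+1}.
$$

**Convexity of $\beta\tanh\beta$ as a function of $\operatorname{sech}\beta$.** Its derivative with respect to $\operatorname{sech}\beta$ is $-(\cosh\beta+\beta/\sinh\beta)$. The expression in parentheses increases with $\beta$, because

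$$
\beta\cosh\beta-\sinh\beta=\int_0^\beta u\sinh u\,du\le\sinh^3\beta .
$$

Since $\operatorname{sech}\beta$ decreases with $\beta$, the derivative is increasing in $\operatorname{sech}\beta$.

## References

1. A. J. Stam, Inf. Control **2**, 101 (1959).
2. W. Beckner, Ann. Math. **102**, 159 (1975); H. J. Brascamp and E. H. Lieb, Adv. Math. **20**, 151 (1976).
3. E. H. Lieb, Commun. Math. Phys. **62**, 35 (1978).
4. R. König and G. Smith, IEEE Trans. Inf. Theory **60**, 1536 (2014); G. De Palma, A. Mari, and V. Giovannetti, Nat. Photonics **8**, 958 (2014).
5. S. Guha, B. I. Erkmen, and J. H. Shapiro, arXiv:0710.5666.
6. OpenAI, *The entropy photon-number inequality*, preprint (2026), github.com/openai/math.
7. F. Toscano, G. M. Bosyk, S. Zozor, and M. Portesi, *Fluctuation and dissipation in memoryless open quantum evolutions* (2021).
8. K. Audenaert, N. Datta, and M. Ozols, J. Math. Phys. **57**, 052202 (2016).
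9. S. Beigi and H. Mehrabi, arXiv:2610.28902.
10. S. Bravyi, arXiv:quant-ph/0507282.
11. X. Lyu and K. Bu, *Fermionic Gaussian testing and non-Gaussian measures via convolution*, preprint (2024).
12. L. Gross, Duke Math. J. **42**, 383 (1975).
13. E. A. Carlen and E. H. Lieb, Commun. Math. Phys. **155**, 27 (1993).
14. E. A. Carlen and J. Maas, Commun. Math. Phys. **331**, 887 (2014).
15. F. Salek, A.-R. Negari, G. Smith, J. Eisert, and D. Leung, arXiv:2610.06758.
16. C. N. Yang, Rev. Mod. Phys. **34**, 694 (1962).
17. T. Iwaniec, J. Kauhanen, A. Kravetz, and C. Scott, J. Funct. Spaces Appl. **2**, 191 (2004).
18. M. B. Hastings and R. O'Donnell, *Optimizing strongly interacting fermionic Hamiltonians*, STOC (2022); E. R. Anschuetz, C.-F. Chen, B. T. Kiani, and R. King, *Strongly interacting fermions are non-trivial yet non-glassy*, preprint (2024).
19. N. Kirshner and A. Samorodnitsky, IEEE Trans. Inf. Theory **67**, 3509 (2021).
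20. O. S. Rothaus, J. Funct. Anal. **42**, 102 (1981).
21. J. Watrous, Quantum Inf. Comput. **5**, 58 (2005); K. M. R. Audenaert, Linear Algebra Appl. **430**, 1436 (2009).
22. M. Fannes, Commun. Math. Phys. **31**, 291 (1973).
23. K. Temme, F. Pastawski, and M. J. Kastoryano, J. Phys. A **47**, 405303 (2014).
24. S. Beigi, J. Math. Phys. **54**, 122202 (2013).
25. Y. Polyanskiy and A. Samorodnitsky, J. Funct. Anal. **277**, 108280 (2019); S. Beigi, J. Math. Phys. **62**, 122201 (2021).
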